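# The Price of Tuning-Free Sampling with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a sampler can adapt to the unknown Wasserstein distance $D$ between its initial distribution and a target with a convex, $G$-Lipschitz potential. The tuned unadjusted Langevin algorithm has Kullback–Leibler error at most $GD/\sqrt T$ after $T$ steps, and mean-field step size rules lose only a logarithmic factor. We show that, in high dimension, this cannot be reproduced by samplers that see the initial distribution only through finitely many draws. Suppose that $D$ lies in a known interval whose endpoints have a large ratio $\rho$ and geometric mean at least $T^{3/2}/G$. Then every such sampler with $T$ queries loses a factor of order $\sqrt\rho$, even with exact gradients, known $G$, and a number of draws exponential in the dimension. A constant step size attains this factor. If the initial potential is also convex and $G$-Lipschitz, and $T$ is large, the optimal factor is of order $\min\{\sqrt\rho,\sqrt T\}$. Consequently, a scheme with $n(T)$ particles that retains the mean-field guarantee in every dimension needs $n(T)=\exp(\Omega(\sqrt T))$.

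## 1. Introduction

Sampling from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ amounts to minimizing $\mathrm{KL}(\cdot\|\pi)$ over probability measures, and the unadjusted Langevin algorithm (ULA) is a gradient method for this problem. If $U$ is convex and $G$-Lipschitz, and $W_2(\mu_0,\pi)\le D$, the average law of $T$ iterates with step size $\eta$ satisfies

$$\mathrm{KL}(\bar\mu_T\|\pi)\le \frac{D^2}{2\eta T}+\frac{\eta G^2}{2} \tag{1}$$

(Durmus et al., 2019). The best step size gives $GD/\sqrt T$, but it depends on the unknown distance $D$.

Sharrock and Nemeth (2025) remove this dependence with the FUSE schedule, which replaces $D$ by the Wasserstein distance travelled by the *laws* of the iterates. Their bound is $O(GD\log_+(D/r_\varepsilon)/\sqrt T)$, where $r_\varepsilon$ is a small initial guess and $\log_+=1+\log$. Here $D$ also bounds the distance travelled, which they control for a tamed version of the rule. Since the laws are unavailable, the implemented algorithm uses $n$ particles instead. They leave the analysis of this finite-particle schedule open.

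We show that the mean-field guarantee does not survive this replacement. The obstruction applies to any procedure that learns about $\mu_0$ only from draws, whether or not it estimates a Wasserstein distance.

### 1.1 Contributions

All of our lower bounds concern convex Lipschitz potentials, sufficiently high dimension, and sample access to $\mu_0$.

- We show that the trade-off between the two terms of (1) constrains every sampler. For any integer $k\ge1$, a $T$-query sampler with error below $kT$ whenever $\mu_0=\pi$ has worst-case error $\Omega(G^2D^2/(kT^2))$ at distances $D\gtrsim kT^{3/2}/G$ (Theorem 3, Corollary 4).
- We determine the price of not knowing $D\in[D_-,D_+]$, when $\rho=D_+/D_-$ is large and $G\sqrt{D_-D_+}\ge T^{3/2}$. It is $\Theta(\sqrt\rho)$. For convex $G$-Lipschitz initial potentials and large $T$, it is $\Theta(\min\{\sqrt\rho,\sqrt T\})$ (Theorem 5).
- For stochastic gradients with bounded second moment, we obtain the price $\Theta(\sqrt\rho)$ as soon as $G\sqrt{D_-D_+}\ge\sqrt{20T}$ (Corollary 6).
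- We construct instances on which any given finite-particle step size rule has error $\Omega(GD)$, while a mean-field rule has error $O(GD\log(nT)/\sqrt T)$ (Corollary 7).

### 1.2 Related Work

**Parameter-Free Optimization.** We use the *price of adaptivity* of Carmon and Hinder (2024). For expected error in stochastic convex optimization with known $G$, this price is $\Theta(\sqrt{\log\rho})$, with the upper bound due to McMahan and Orabona (2014). Polynomial prices arise when the gradient bound or noise level is also unknown (Carmon and Hinder, 2024; Attia and Koren, 2024; Khaled and Jin, 2024). In our setting the price is polynomial although gradients are exact and only the distance is unknown. FUSE itself extends the DoG schedule of Ivgi et al. (2023).

**Lower Bounds for Sampling.** Chewi et al. (2023) and Zhou and Suzuki (2026) prove query lower bounds for smooth targets with known regularity parameters. The closest argument to ours is the warm-start bound of Zhou and Suzuki (2026). They give the sampler one draw from a hidden reweighting of the target, and treat outputs near to and far from that draw separately. Our proof has the same two cases. It allows exponentially many draws and controls the Wasserstein size of the reweighting, which yields the sharp trade-off.

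Wasserstein distances are hard to estimate in high dimension (Niles-Weed and Rigollet, 2022). This alone does not preclude adaptation: parameter-free optimizers do not estimate the distance to the minimizer either. The task of producing new draws from old ones is studied, without a gradient oracle, by Axelrod et al. (2020).

**Techniques.** Our potentials are soft, conical versions of the random polytope of Nazarov (2003), which Chen et al. (2024) use for lower bounds in convexity testing. We also use quiet planting (Krzakala and Zdeborová, 2009), and the idea of bounding $W_2$ by the length of a gradient flow (Otto and Villani, 2000).

### 1.3 Paper Organization

Section 2 defines the model. Section 3 states the main results, and Section 4 applies them to particle algorithms. Section 5 discusses their scope. The main lower bound is proved in Appendix A.

## 2. Preliminaries

### 2.1 General Notation

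We write $|\cdot|$ for the Euclidean norm and $\hat x=x/|x|$, with $\hat 0$ a fixed unit vector. For convex $U$, the subgradient of least norm is denoted $\nabla U$. The set of probability measures with finite second moment is $\mathcal P_2(\mathbb R^d)$. By data processing, every Borel set $A$ satisfies

$$\mathrm{KL}(\mu\|\pi)\ge\mu(A)\log\frac1{\pi(A)}-\log2. \tag{2}$$

### 2.2 Samplers

An **$(n,T,B)$-sampler** receives three inputs:

1. independent draws $X=(X_1,\dots,X_n)$ from $\mu_0$;
2. an independent random seed $\xi$;
3. an advice string in $\{0,1\}^B$, given by a measurable function of $(U,X,\xi)$ of its own choosing.

It then makes at most $T$ adaptive queries $y\mapsto(U(y),\nabla U(y))$ and returns a point $Y\in\mathbb R^d$. Computation is unrestricted. Its **error** is $\mathrm{KL}(\mathrm{Law}(Y)\|\pi)$.

The usual oracle model is $B=0$. Advice lets us cover step sizes selected by an arbitrarily expensive procedure, such as a grid search with a large auxiliary particle system.

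## 3. Main Results

### 3.1 Assumptions

**Assumption 1.** The potential $U$ is convex and $G$-Lipschitz, $e^{-U}$ is integrable, and $\mu_0\in\mathcal P_2(\mathbb R^d)$.

Assumption 1 is in force throughout. We also consider regular initial distributions.

**Assumption 2.** We have $\mu_0\propto e^{-U_0}$, where $U_0$ is convex and $G$-Lipschitz.

For a given sampler, let $\mathrm{Err}(D)$ be the supremum of its error over instances $(U,\mu_0)$ with $W_2(\mu_0,\pi)\le D$. Its **price** on an interval $[D_-,D_+]$ is

$$\sup_{D\in[D_-,D_+]}\frac{\mathrm{Err}(D)}{GD/\sqrt T}.$$

The sampler may depend on $d$, $G$, $T$ and $D_\pm$. We write $\rho=D_+/D_-$ and $D_*=\sqrt{D_-D_+}$.

### 3.2 Constant and Mean-Field Step Sizes

We first record the upper bounds against which we compare. Write ULA, with deterministic step sizes and independent standard Gaussian vectors $z_t$, as

$$x_{1/2}\sim\mu_0,\qquad x_t=x_{t-1/2}+\sqrt{2\eta_t}\,z_t,\qquad x_{t+1/2}=x_t-\eta_t\nabla U(x_t).$$

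Let $\mu_s=\mathrm{Law}(x_s)$ and $\delta_t=W_2(\mu_{t-1/2},\pi)$.

**Lemma 1** (Durmus et al., 2019). *For every $t\ge1$,*
$$2\eta_t\,\mathrm{KL}(\mu_t\|\pi)\le\delta_t^2-\delta_{t+1}^2+\eta_t^2G^2.$$
*The same holds for unbiased stochastic subgradients with second moment at most $G^2$.*

*Proof.* Let $\mathcal H(\mu)=\int\mu\log\mu$. Lemma 5 of that paper states that $2\eta_t(\mathcal H(\mu_t)-\mathcal H(\pi))\le\delta_t^2-W_2^2(\mu_t,\pi)$. Couple $x_t$ optimally with $y\sim\pi$ and expand $\mathbb E|x_{t+1/2}-y|^2$. Convexity gives $2\eta_t\int U\,d(\mu_t-\pi)\le W_2^2(\mu_t,\pi)-\delta_{t+1}^2+\eta_t^2G^2$. Add the two inequalities. ∎

Summing gives (1) for the $(1,T,0)$-sampler that returns $x_t$ at a uniformly random time $t\in\{1,\dots,T\}$.

The next result is a fixed-horizon variant of the guarantee of Sharrock and Nemeth (2025). Our recursion pairs the noise and gradient steps differently from theirs, so we include the proof, which follows Ivgi et al. (2023).

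**Proposition 2.** *Let $r_\varepsilon>0$, and set*
$$\bar r_t=\max\Big\{r_\varepsilon,\max_{s\le t}W_2(\mu_0,\mu_{s-1/2})\Big\},\qquad \eta_t=\frac{\bar r_t}{2G\sqrt T}.$$
*Let $t_*\le T$ maximize $\sum_{s\le t}\bar r_s/\bar r_{t+1}$, and let $\tilde\mu$ be the mixture of $\mu_1,\dots,\mu_{t_*}$ with weights proportional to $\bar r_s$. If $D\ge\max\{r_\varepsilon,W_2(\mu_0,\pi)\}$ and $T\ge2\ell$, where $\ell=\log_+(3D/r_\varepsilon)$, then*
$$\mathrm{KL}(\tilde\mu\|\pi)\le17\,\ell\, GD/\sqrt T.$$

*Proof.* For $t\le T$, Lemma 1 gives
$$\frac1{G\sqrt T}\sum_{s\le t}\bar r_s\mathrm{KL}(\mu_s\|\pi)\le\delta_1^2-\delta_{t+1}^2+\frac{\bar r_t^2}4.$$
If $\bar r_t\le3D$, this forces $\delta_{t+1}\le2D$ and hence $\bar r_{t+1}\le3D$. By induction, $\bar r_{T+1}\le3D$. Since $\delta_1^2-\delta_{t+1}^2\le2\delta_1(\delta_1-\delta_{t+1})\le2D\bar r_{t+1}$, the right side of the display is at most $3D\bar r_{t+1}$.

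By Ivgi et al. (2023, Lemma 3), every positive nondecreasing sequence satisfies
$$\max_{t\le T}\sum_{s\le t}\frac{\bar r_s}{\bar r_{t+1}}\ge\frac1e\Big(\frac T{\log_+(\bar r_{T+1}/\bar r_1)}-1\Big).$$
Here this is at least $T/(2e\ell)$. Convexity of KL completes the proof. ∎

### 3.3 Finitely Many Draws: The Lower Bound

**Theorem 3.** *There are universal constants $C_0,C_1\ge1$ with the following property. Let $n,T,k\ge1$ and $d\ge2$ be integers with*
$$d\ge C_0\,kT^2\log(nd), \tag{3}$$
*and let $G>0$. For every $(n,T,kT)$-sampler there is a potential $U$ satisfying Assumption 1 for which at least one of the following holds.*

*(a) Started from $\mu_0=\pi$, the sampler has error at least $kT$.*

*(b) For every $m\in[1000kT,\,d/100]$, there is $\mu_0\in\mathcal P_2(\mathbb R^d)$ with*
$$G\,W_2(\mu_0,\pi)\le C_1T\sqrt{km}$$
*from which the sampler has error at least $m/200$. If $m\le1000kT^2$, then $\mu_0$ also satisfies Assumption 2.*

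*Both lower bounds remain valid for every law within total variation distance $1/20$ of the output law.*

*Proof.* See Appendix A. ∎

The target penalizes violations of exponentially many random constraints. An exact draw violates few of them. A point at even a small angle from all the draws violates more than $T$ queries can reveal, so an accurate sampler must stay close to one of its draws.

We then reweight the target by a second random family of constraints to obtain $\mu_0$. This barely changes the joint law of $n$ draws, averaged over the family, so the sampler still stays close to one of them. Its output then violates far fewer constraints of the second family than a draw from $\pi$ would.

**Corollary 4.** *Suppose that (3) holds. If an $(n,T,kT)$-sampler has $\mathrm{Err}(0)<kT$, then*
$$\mathrm{Err}(D)\ge\frac{G^2D^2}{200\,C_1^2\,kT^2}\qquad\text{whenever}\quad32C_1kT^{3/2}\le GD\le\tfrac1{10}C_1T\sqrt{kd}.$$
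*ULA with $\eta=kT/G^2$ has $\mathrm{Err}(D)\le kT/2+G^2D^2/(2kT^2)$ for all $D\ge0$.*

*Proof.* Take $m=G^2D^2/(C_1^2kT^2)$ in Theorem 3(b). The second claim is (1). ∎

Thus, among samplers with $\mathrm{Err}(0)<kT$, one constant step size is optimal up to a universal factor at all of these distances simultaneously.

**Remark.** Taking $m=1000kT$ in Theorem 3 gives $\mathrm{Err}(D)\ge kT$ whenever $GD\ge32C_1kT^{3/2}$, even if $D$ is known. Hence the benchmark $GD/\sqrt T$ is the minimax rate, up to constants, for $GD\ge32C_1T^{3/2}$ in sufficiently high dimension.

### 3.4 The Price of Adaptivity

Set $\rho_0=4000C_1^2$ and $c=1/(400C_1^2)$.

**Theorem 5.** *Suppose that $\rho\ge\rho_0$ and $GD_*\ge T^{3/2}$. Let $k=\lceil GD_*/T^{3/2}\rceil$ and $B\le kT$, and suppose that (3) holds.*

*(i) If $d\ge100\rho kT$, every $(n,T,B)$-sampler has price at least $c\sqrt\rho$. ULA with $\eta=D_*/(G\sqrt T)$ has price at most $\sqrt\rho$.*

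*(ii) If $T\ge\rho_0$ and instances are restricted to satisfy Assumption 2, the optimal price lies between $c\min\{\sqrt\rho,\sqrt T\}$ and $2\min\{\sqrt\rho,\sqrt T\}$.*

*Proof.* (i) Let $x=GD_*/T^{3/2}$, so that $x\le k\le2x$ and $GD_\pm/\sqrt T=\rho^{\pm1/2}xT$. In case (a) of Theorem 3,
$$\mathrm{Err}(D_-)\ge xT=\sqrt\rho\,GD_-/\sqrt T.$$
In case (b), take
$$m=\frac{G^2D_+^2}{C_1^2kT^2}=\frac{\rho x^2T}{C_1^2k}\in[1000kT,\ \rho kT].$$
Then $\mathrm{Err}(D_+)\ge m/200\ge c\rho xT=c\sqrt\rho\,GD_+/\sqrt T$. For the upper bound, (1) gives the ratio $\frac12(D/D_*+D_*/D)\le\sqrt\rho$.

(ii) Apply the same argument to the subinterval with geometric mean $D_*$ and ratio $\min\{\rho,T\}$. Then $m\le kT^2$, which is at most $d/100$ for our choice of $C_0$, and the instances satisfy Assumption 2. For the upper bound, either use ULA or return $X_1$. The latter has price at most $2\sqrt T$, because
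$$\mathrm{KL}(\mu_0\|\pi)+\mathrm{KL}(\pi\|\mu_0)=\int(U-U_0)\,d(\mu_0-\pi)\le2GD.\qquad∎$$

### 3.5 Stochastic Gradients

Suppose now that each query returns only an unbiased subgradient estimate with second moment at most $G^2$. Let $\mathrm{Err}(D)$ include the supremum over such oracles.

**Corollary 6.** *Suppose that $\rho\ge\rho_0$ and $GD_*\ge\sqrt{20T}$. For every $n$ and all sufficiently large $d$, every sampler with $n$ draws, $T$ stochastic queries and no advice has price at least $c\sqrt{\rho/20}$. Stochastic gradient Langevin dynamics with a constant step size has price at most $\sqrt\rho$.*

*Proof.* We hide the gradient in a rare event, as do Carmon and Hinder (2024). Let $G'=G/\sqrt{20T}$ and let $U$ be $G'$-Lipschitz. The oracle independently returns $20T\,\nabla U(y)$ with probability $1/(20T)$, and zero otherwise. It is unbiased and has second moment at most $G^2$.

With probability at least $19/20$, every reply is zero. The output law is therefore within total variation $1/20$ of that of a sampler making no queries. Apply the proof of Theorem 5(i) to this sampler, with $(G',1)$ in place of $(G,T)$, and use the last sentence of Theorem 3. The error is at least $c\sqrt\rho\,G'D$ for some $D\in\{D_-,D_+\}$. The upper bound follows from Lemma 1. ∎

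## 4. Practical Algorithms

An *$n$-particle scheme* draws $n$ particles independently from $\mu_0$ and runs $T$ iterations of ULA on each, with shared step sizes. We consider two kinds.

**Exact Arithmetic.** The step sizes and the output are arbitrary functions of the observed run and the seed. This includes particle FUSE with either the empirical Wasserstein distance or the identity coupling, with or without taming.

**Finite Precision.** Each step size is stored in $b$ bits, and may be selected with full knowledge of $U$, the particles and the noise. The output is a uniformly chosen particle, taken at a time selected by the rule or averaged over time.

**Corollary 7.** *Let $T\ge\rho_0$ and $r_\varepsilon>0$. In each of the following cases, there are $D$ in the stated range and an instance satisfying Assumptions 1 and 2 with $W_2(\mu_0,\pi)\le D$ on which the scheme has error at least $cGD$.*

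*(i) Exact arithmetic: $G=nT/r_\varepsilon$, $\ d\ge C_0(nT)^2\log(nd)$, and $D\in[r_\varepsilon,nTr_\varepsilon]$.*

*(ii) Finite precision: $G=(b+1)T/r_\varepsilon$, $\ d\ge C_0(b+1)T^2\log(nd)$, and $D\in[r_\varepsilon,Tr_\varepsilon]$.*

*Proof.* In (i), the scheme is an $(n,nT,0)$-sampler. Apply the proof of Theorem 5(ii) with query budget $nT$, ratio $\rho=nT$ and $k=1$.

In (ii), put all the noise and the index of the output particle in the seed. Give the step sizes and output time as advice, using at most $(b+1)T$ bits. The output can then be recomputed with $T$ queries. Apply the same proof with $\rho=T$ and $k=b+1$. ∎

Suppose that an exact-arithmetic scheme with $n=n(T)$ particles has error at most $A\,GD\log_+(D/r_\varepsilon)/\sqrt T$ on all instances, for all $D\ge\max\{r_\varepsilon,W_2(\mu_0,\pi)\}$. Part (i) then gives
$$n\ge T^{-1}\exp\big(c\sqrt T/A-1\big).$$
Part (ii) allows any $n\le d^{-1}\exp\big(d/(C_0(b+1)T^2)\big)$. On its instances, the mean-field rule of Proposition 2 has error $O(GD\log T/\sqrt T)$.

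## 5. Conclusions

### 5.1 Summary

In the regime of Theorem 5, access to the laws of the iterates makes the price of an unknown Wasserstein distance at most logarithmic. With access only to draws, the price is polynomial, and a constant step size is optimal up to a universal factor.

Our bounds concern guarantees expressed in $W_2(\mu_0,\pi)$. They do not exclude guarantees in a larger distance, such as the $L^2$ distance that Sharrock and Nemeth (2025) suggest for their identity-coupling rule. They show that some such weakening is necessary.

### 5.2 Future Work

Our initial distribution is accessible only through draws, as when it is the output of an earlier computation. We prove no lower bound for an explicitly known initialization, such as a specified Gaussian. With exact gradients, our bounds apply when the tuned error at distance $D_*$ is at least $T$, so they do not address high-accuracy sampling. Our potentials are also nonsmooth. The price of adaptivity in each of these other settings is a natural next question.

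## Appendix A. Proof of Theorem 3

### A.1 Parameters

Rescaling space preserves KL and the product $GW_2$, so we may assume that $G=2d$. Set
$$N=1000kT,\qquad\tau=\frac{\sqrt{kd}}{100N},\qquad\sigma=10^{-4}\tau.$$
In this appendix, $t$ denotes either of the thresholds $\tau,\sigma$. By (3),
$$10^{-18}C_0\log(nd)\le t^2\le10^{-10}d.$$
We take $C_0$ large, so that $t\ge4$ and $1000kT^2\le d/100$. We also use that any fixed power of $nd$, multiplied by $e^{-c't^2}$ or $e^{-c'd}$ for a universal $c'>0$, is as small as desired when $C_0$ is large.

Let $\nu\propto e^{-d|x|}$. Under $\nu$, the radius is Gamma distributed with shape and rate $d$, and the direction is uniform. For every unit vector $\theta$, each of the sets
$$\{|x|<1/2\},\qquad\{|x|>2\},\qquad\{|\hat x-\theta|\le1\} \tag{4}$$
has $\nu$-measure at most $e^{-d/8}$. The first two bounds are Chernoff bounds, and the third is the spherical cap estimate of Ball (1997, Lemma 2.2).

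Call a probability measure $\lambda$ **diffuse** if $\lambda\le e^{d/50}\nu$. It then gives mass at most $e^{-d/10}$ to each set in (4). Cauchy–Schwarz on $\{|x|>2\}$ also gives $\int|x|^4d\lambda\le17$.

### A.2 A Random Reweighting

Let $p(s)$ be the standard Gaussian tail probability. We use the standard estimates
$$s\le-(\log p)'(s)\le s+\frac1s,\qquad p(s)\ge\frac{e^{-s^2/2}}{4s}\qquad(s\ge4). \tag{5}$$
Define $t_+$ by $p(t_+)=p(t)/2$. Then (5) gives $1/(2t)\le t_+-t\le1/t$.

Fix $M\in[1000,d/100]$ and an integer $j\in[1,M]$. Let $\mathcal V$ be a Poisson process on $\mathbb R^d$ with finite intensity
$$\Lambda=\frac M{p(t)}\,\mathcal N(0,I_d).$$
For a unit vector $\theta$, the half-spaces
$$H(\theta)=\{v:\langle v,\theta\rangle\ge t\},\qquad H_+(\theta)=\{v:\langle v,\theta\rangle\ge t_+\}$$
have $\Lambda$-masses $M$ and $M/2$.

**Lemma 8.** *For unit vectors $\theta,\theta'$ with $|\theta-\theta'|=\delta$,*
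$$\Lambda(H(\theta)\cap H(\theta'))\le Me^{-t^2\delta^2/8},\qquad\Lambda(H_+(\theta')\setminus H_+(\theta))\le Mt\delta.$$

*Proof.* The intersection is empty if $\delta=2$. Otherwise it lies in $\{\langle v,(\theta+\theta')/2\rangle\ge t\}$, which has Gaussian measure $p(s)$ for $s=t/\sqrt{1-\delta^2/4}$. By (5),
$$p(s)\le p(t)e^{-(s^2-t^2)/2}\le p(t)e^{-t^2\delta^2/8}.$$

For the second bound, project onto a plane containing $\theta$ and $\theta'$. On each centered circle of radius greater than $t_+$, the half-spaces cut out arcs that differ by a rotation of angle at most $\pi\delta/2$. The difference therefore has Gaussian measure at most $(\delta/4)e^{-t_+^2/2}\le\delta t_+p(t_+)\le\delta tp(t)$. ∎

Put $a=8Mt/j$, and define
$$V(x)=a\max_{S\subseteq\mathcal V,\ |S|\le j}\ \sum_{v\in S}\big(\langle v,x\rangle-t|x|\big),\qquad\psi(r)=\mathbb Ee^{-rV(\theta)},\qquad f(x)=\frac{e^{-V(x)}}{\psi(|x|)}.$$
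The empty set is allowed in the maximum, and $\psi$ does not depend on the unit vector $\theta$.

By construction, $\mathbb Ef(x)=1$ for every $x$. The value $f(x)$ depends only on $\mathcal V\cap H(\hat x)$, and does not increase when points are added. Call $x$ **crowded** if $H_+(\hat x)$ contains at least $j$ points of $\mathcal V$. For a tuple of points, write
$$K(x_1,\dots,x_r)=\mathbb E\prod_{i=1}^rf(x_i).$$

**Lemma 9.**

*(i) We have $f\le e^M$. If $x$ is crowded and $|x|\ge1/2$, then $f(x)\le e^{-M}$.*

*(ii) We have $K(x_1,\dots,x_r)\le\exp\big(M\sum_{i<l}e^{-t^2|\hat x_i-\hat x_l|^2/8}\big)$.*

*(iii) Suppose that $M^2t^2\le10^{-4}jd$. Then $-\log f(x)+d|x|/4$ is convex and nonnegative. With probability at least $1-e^{-d/4}$, the function $-\log f$ is $d/4$-Lipschitz.*

*Proof.* (i) The half-space $H(\theta)$ is empty of points with probability $e^{-M}$, so $\psi\ge e^{-M}$. At a crowded point with $|x|\ge1/2$, we have $V(x)\ge aj(t_+-t)/2\ge2M$.

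(ii) Let $I_i=H(\hat x_i)\cap\bigcup_{l<i}H(\hat x_l)$. Let $f_i\ge f(x_i)$ be the value obtained by deleting the points in $I_i$, with $\psi$ unchanged. The $f_i$ depend on disjoint regions and are therefore independent. Moreover,
$$1=\mathbb Ef(x_i)\ge\mathbb E\big[f_i\,\mathbf 1\{\mathcal V\cap I_i=\emptyset\}\big]=e^{-\Lambda(I_i)}\,\mathbb Ef_i.$$
Hence $K\le\exp(\sum_i\Lambda(I_i))$, and Lemma 8 applies.

(iii) The function $V(x)+ajt|x|$ is a maximum of convex functions. The function $\log\psi$ is convex, vanishes at zero, and has derivative in $[-\mathbb EV(\theta),0]$. Since $p(t+u)\le p(t)e^{-tu}$,
$$\mathbb EV(\theta)\le a\int(\langle v,\theta\rangle-t)_+\,d\Lambda\le aM/t.$$
Thus $\log\psi(r)+aMr/t$ is convex and nondecreasing, and so is convex as a function of $x$ when $r=|x|$. The first claim follows because
$$a(jt+M/t)=8Mt^2+8M^2/j\le d/500.$$

A sum of $s$ independent standard Gaussian vectors has norm above $2\sqrt{sd}$ with probability at most $e^{-d/2}$. Also $\Lambda(\mathbb R^d)\le4tMe^{t^2/2}\le e^{t^2}$ and $jt^2\le10^{-4}d$. The expected number of sets $S\subseteq\mathcal V$ with $|S|\le j$ and $|\sum_{v\in S}v|>2\sqrt{jd}$ is therefore at most
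$$\sum_{s=1}^j\frac{e^{st^2}}{s!}\,e^{-d/2}\le e^{-d/4}.$$
When there is no such set, $-\log f$ has Lipschitz constant at most $2a\sqrt{jd}+d/500\le d/4$. ∎

### A.3 Planting the Draws

Let $\lambda$ be a fixed diffuse measure, and let $Z=\int f\,d\lambda$. We compare two joint laws of $(\mathcal V,X)$.

- Under the **true law** $\mathbb P$, first draw $\mathcal V$, and then draw $X_1,\dots,X_n$ independently from $f\lambda/Z$.
- Under the **planted law** $\mathbb Q$, first draw $X\sim\lambda^{\otimes n}$, and then draw $\mathcal V$ with density $\prod_if(X_i)/K(X)$ relative to its Poisson law.

Call $X$ **regular** if $|X_i|\ge1/2$ for all $i$, and $|\hat X_i-\hat X_l|>1$ for all $i\ne l$.

**Lemma 10.** *Each of $\mathbb P(Z<1/2)$, $\ \mathbb Q(X\text{ is not regular})$ and $\mathrm{TV}(\mathbb P,\mathbb Q)$ is at most $10^{-3}$.*

*Proof.* We have $\mathbb EZ=1$. By Lemma 9(ii) and (4),
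$$\mathrm{Var}\,Z=\iint K\,d\lambda\,d\lambda-1\le\exp(Me^{-t^2/8})-1+e^{M-d/10}\le(nd)^{-10}.$$
Chebyshev's inequality gives the first claim. The second probability is at most $n^2e^{-d/10}$. When $Z\ge1/2$ we have $f/Z\le2e^M$, so also
$$\mathbb P(X\text{ is not regular})\le4(nd)^{-10}+2n^2e^{M-d/10}.$$

Finally, $d\mathbb Q/d\mathbb P=Z^n/K(X)$. For $u,v\ge0$ we have $(1-uv)_+\le(1-u)_++(1-v)_+$. Together with Lemma 9(ii), this gives
$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}\Big(1-\frac{Z^n}{K(X)}\Big)_+\le n\sqrt{\mathrm{Var}\,Z}+n^2Me^{-t^2/8}+\mathbb P(X\text{ is not regular}).$$
The right side is at most $10^{-3}$ for large $C_0$. ∎

The total variation bound persists when we adjoin the independent seed and the output.

### A.4 Outputs That Move

Say that the output **moves** if $|\hat Y-\hat X_i|>5/\tau$ for every $i$. Otherwise, say that it **stays**.

**Lemma 11.** *For every $(n,T,kT)$-sampler, there are a convex $2d$-Lipschitz potential $U$ and a Borel set $\mathcal C$ such that:*

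*(i) $\pi$ is diffuse, $U-\frac34d|\cdot|$ is convex, and $U$ is $\frac54d$-Lipschitz;*

*(ii) $\pi(\mathcal C)\le4e^{-N}$;*

*(iii) from $\mu_0=\pi$, the probability that the output moves and lies outside $\mathcal C$ is at most $1/10$.*

*Proof.* Use Sections A.2 and A.3 with $(t,M,j)=(\tau,N,k)$ and $\lambda=\nu$. Set
$$U(x)=d|x|-\log f(x),\qquad\text{so that}\quad\pi=f\nu/Z,$$
and let $\mathcal C$ be the set of crowded points. Lemma 9(iii) applies, since $N^2\tau^2=10^{-4}kd$. In particular, $U$ is always convex and is minimized at zero. Extend the sampler arbitrarily to realizations for which the Lipschitz bound fails.

*Step 1: simulating the oracle.* Fix an advice string and work under $\mathbb Q$. Condition on the seed, on a regular tuple $X$, and on the points of $\mathcal V$ in $R_0=\bigcup_iH(\hat X_i)$. The planting density depends only on those points, so outside $R_0$ the process is still Poisson with intensity $\Lambda$.

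We maintain a revealed region $R$, initially $R_0$. A query at zero always returns $(0,0)$. For a query $y\ne0$, cut $H(\hat y)\setminus R$ into consecutive pieces of $\Lambda$-mass one, in decreasing order of $\langle v,\hat y\rangle$. The last piece may have smaller mass. Reveal these pieces in order, adding them to $R$, until $k$ of them have been found to contain a point or none remain.

At this stage, $R$ contains a closed half-space $\{\langle v,\hat y\rangle\ge s\}$ that either equals $H(\hat y)$ or contains at least $k$ points. Since $\mathcal V$ is finite, the revealed points determine $U$ near $y$, and hence determine the reply.

Each piece is selected using only information already revealed. By induction over the pieces, the process outside $R$ remains conditionally Poisson with intensity $\Lambda$.

*Step 2: the queries reveal little mass.* Given the past, a piece of mass one contains a point with probability $1-e^{-1}>1/2$. Over the whole run, at most $kT$ pieces contain a point, and at most $T$ pieces have mass below one.

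If $\Lambda(R\setminus R_0)>N/8$ at the end, then at least $N/10$ pieces of mass one were revealed. At most $kT\le N/40$ of the first $N/10$ of these contained a point. By Hoeffding's inequality, this has probability at most $e^{-N/80}$.

*Step 3: an output that moves is crowded.* The output is determined by the revealed information. By regularity, at most one index $i$ has $|\hat Y-\hat X_i|\le1/2$. If the output moves, Lemma 8 therefore gives
$$\Lambda(H(\hat Y)\cap R_0)\le Ne^{-25/8}+nNe^{-\tau^2/32}\le N/8.$$
Outside the event of Step 2, it follows that
$$\Lambda(H_+(\hat Y)\setminus R)\ge N/2-N/8-N/8=N/4.$$
A Poisson variable of mean $u$ is at most $u/2$ with probability at most $e^{-u/8}$. So this region contains fewer than $k$ points with conditional probability at most $e^{-N/32}$.

*Step 4: removing the advice and the planting.* For each fixed string, we have shown that
$$\mathbb Q(X\text{ regular},\ Y\text{ moves},\ Y\notin\mathcal C)\le2e^{-N/80}.$$
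A union bound over the $2^{kT}$ strings bounds the same probability for the actual advice by $2^{kT+1}e^{-12.5kT}<10^{-3}$. Lemma 10 then gives
$$\mathbb P(Y\text{ moves},\ Y\notin\mathcal C)\le3\cdot10^{-3}.$$
By Markov's inequality, (iii) holds with probability at least $0.97$ over $\mathcal V$.

Fix such a realization for which also $Z\ge1/2$ and $-\log f$ is $d/4$-Lipschitz. Then $\pi\le2e^N\nu$, and (i) follows. By Lemma 9(i) and (4),
$$\pi(\mathcal C)\le2\big(e^{-N}+e^{N-d/8}\big)\le4e^{-N}.\qquad∎$$

### A.5 A Nearby Initial Distribution

Fix the potential $U$ and target $\pi$ from Lemma 11, and let $m\in[N,d/100]$. We now use Sections A.2 and A.3 with a new Poisson process and
$$(t,M,j)=(\sigma,m,\lceil m/8\rceil),\qquad\lambda=\pi,\qquad\mu_0=f\pi/Z.$$
From here on, all notation from those sections refers to this second construction. Let $\Omega=\{Z\ge1/2\}$.

The weight $f$ decorrelates over angles of order $1/\sigma$. Langevin diffusion therefore erases it quickly, which makes $\mu_0$ close to $\pi$ in $W_2$.

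**Lemma 12.** *We have $\mathbb E[W_2(\mu_0,\pi)\mathbf 1_\Omega]\le520\sqrt m/(\sigma\sqrt d)$.*

*Proof.* Let $P_s$ be the semigroup of the diffusion $dy_s=-\nabla U(y_s)\,ds+\sqrt2\,dw_s$. It is reversible with respect to $\pi$ and is the Wasserstein gradient flow of $\mathrm{KL}(\cdot\|\pi)$ (Ambrosio et al., 2008, Chapter 11; Ambrosio et al., 2009). It satisfies the evolution variational inequality
$$\tfrac12\tfrac d{ds}W_2^2(\mu P_s,\zeta)\le\mathrm{KL}(\zeta\|\pi)-\mathrm{KL}(\mu P_s\|\pi).$$
Taking $\zeta=\mu$ and integrating gives
$$W_2^2(\mu P_h,\mu)\le2h\,\mathrm{KL}(\mu\|\pi). \tag{6}$$

Take a stationary diffusion independent of $\mathcal V$, and let $0<s\le1/(32d)$. With probability at least $1-e^{-d/12}$, the component of $\sqrt2\,w_{2s}$ orthogonal to $y_0$ has norm at least $\sqrt{2ds}$, by the chi-squared Chernoff bound. The drift contributes at most $4ds\le\sqrt{2ds}/2$. Also, $|y_{2s}|\le2$ with probability at least $1-e^{-d/10}$. Hence, with probability at least $1-2e^{-d/12}$,
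$$|\hat y_{2s}-\hat y_0|^2\ge ds/8.$$

Put $q_s=me^{-\sigma^2ds/64}$, and note that $q_s\ge e^{-d/20}\ge2e^{m-d/12}$. Reversibility and Lemma 9(ii) give
$$\mathbb E\|P_sf\|_{L^2(\pi)}^2=\mathbb EK(y_0,y_{2s})\le e^{q_s}+2e^{m-d/12}\le e^{q_s}+q_s\le e^{2q_s}.$$
The resulting bound also holds at $s=0$.

The density of $\mu_0P_s$ with respect to $\pi$ is $P_sf/Z$. Since $\|P_sf\|_{L^2(\pi)}^2\ge Z^2$ and $\mathbb EZ^2\ge1$,
$$\mathbb E\big[\chi^2(\mu_0P_s\|\pi)\mathbf 1_\Omega\big]\le4\,\mathbb E\big[\|P_sf\|_{L^2(\pi)}^2-Z^2\big]\le4(e^{2q_s}-1). \tag{7}$$
Using $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality and $1+4u\le(1+u)^4$, we obtain
$$\mathbb E\big[\mathrm{KL}(\mu_0P_s\|\pi)\mathbf 1_\Omega\big]\le8q_s.$$

Let $h=1/(\sigma^2d)$ and $L=\lfloor\sigma^2/32\rfloor$. Applying (6) on $L$ consecutive intervals of length $h$ gives
$$\mathbb E\big[W_2(\mu_0,\mu_0P_{Lh})\mathbf 1_\Omega\big]\le\sum_{l=0}^{L-1}\sqrt{16hm\,e^{-l/64}}\le516\sqrt{hm}.$$

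For the remaining distance, we use $W_2^2(\mu,\pi)\le2\int|x|^2\,d|\mu-\pi|$ (Villani, 2009, Theorem 6.15). With Cauchy–Schwarz and $\int|x|^4d\pi\le17$, this gives $W_2(\mu,\pi)\le3\chi^2(\mu\|\pi)^{1/4}$. Since $q_{Lh}\le de^{-L/64}$, inequality (7) yields
$$\mathbb E\big[W_2(\mu_0P_{Lh},\pi)\mathbf 1_\Omega\big]\le1/d\le\sqrt{hm}$$
for large $C_0$. The triangle inequality completes the proof. ∎

### A.6 Outputs That Stay

Define the random set
$$\mathcal D=\{x:\ |\mathcal V\cap H_+(\hat x)|<m/4\}.$$

**Lemma 13.** *Suppose that, started from $\pi$, the output stays with probability at least $1/2$. Then, with probability at least $0.29$ over $\mathcal V$, both of the following hold: $\pi(\mathcal D)\le e^{-m/32}$, and the output started from $\mu_0$ lies in $\mathcal D$ with probability at least $1/4$.*

*Proof.* For fixed $x$, the count defining $\mathcal D$ is Poisson with mean $m/2$. Hence $\mathbb E\pi(\mathcal D)\le e^{-m/16}$, and the first property fails with probability at most $e^{-m/32}$.

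Under $\mathbb Q$, we have $X\sim\pi^{\otimes n}$. As $U$ is fixed, the advice and the output are functions of $(X,\xi)$ alone. So, with $\mathbb Q$-probability at least $0.499$, the tuple $X$ is regular and the output stays. Condition on such a pair $(X,\xi)$, and fix $i$ with $|\hat Y-\hat X_i|\le5/\tau$.

The conditional density of $\mathcal V$ is $\prod_lf(X_l)/K(X)$, which is a decreasing function of the configuration. We use the Harris–FKG inequality: square-integrable decreasing functions of a Poisson process have nonnegative covariance (Last and Penrose, 2017, Theorem 20.4). It has two consequences.

First, $K(X)\ge K(X_{-i})$, where $X_{-i}$ omits $X_i$. By Lemma 9(i), the conditional probability that $X_i$ is crowded is at most
$$e^{-m}K(X_{-i})/K(X)\le e^{-m}.$$

Second, the conditional expected number of points in any fixed region is at most its $\Lambda$-mass. For the region $H_+(\hat Y)\setminus H_+(\hat X_i)$, Lemma 8 bounds this mass by $5m\sigma/\tau=m/2000$. This region therefore contains at least $m/8$ points with conditional probability at most $0.004$.

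If neither event occurs, $H_+(\hat Y)$ contains fewer than $m/8+m/8$ points, so $Y\in\mathcal D$. Thus $\mathbb Q(Y\in\mathcal D)\ge0.49$, and Lemma 10 gives $\mathbb P(Y\in\mathcal D)\ge0.48$. It follows that $\mathbb P(Y\in\mathcal D\mid\mathcal V)\ge1/4$ with probability at least $(0.48-0.25)/0.75>0.3$. Combining this with the first property proves the lemma. ∎

### A.7 Completing the Proof

Take $U$ from Lemma 11 and consider the sampler started from $\pi$.

**Case (a): the output moves with probability at least $1/2$.** By Lemma 11, it lies in $\mathcal C$ with probability at least $0.4$. Every law within total variation $1/20$ of the output law gives $\mathcal C$ mass at least $0.35$. By (2), its divergence from $\pi$ is at least
$$0.35(N-\log4)-\log2\ge kT.$$

**Case (b): the output stays with probability at least $1/2$.** Fix $m\in[N,d/100]$ and construct $\mu_0$ as in Section A.5. Its density relative to $\pi$ is bounded, so $\mu_0\in\mathcal P_2(\mathbb R^d)$. By Lemmas 10 and 12 and Markov's inequality, with probability at least $0.899$,
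$$GW_2(\mu_0,\pi)\le2d\cdot\frac{5200\sqrt m}{\sigma\sqrt d}=C_1T\sqrt{km},\qquad C_1=1.04\cdot10^{13}.$$

If $m\le1000kT^2$, then $m^2\sigma^2/\lceil m/8\rceil\le8m\sigma^2\le10^{-4}d$. By Lemmas 9(iii) and 11(i), the potential $U_0=U-\log f$ is then convex. It is also $2d$-Lipschitz with probability at least $1-e^{-d/4}$.

These events intersect the event of Lemma 13, which has probability at least $0.29$. Fix a realization in the intersection. Every law within total variation $1/20$ of the output law gives $\mathcal D$ mass at least $1/5$. By (2), its divergence from $\pi$ is at least
$$\frac15\cdot\frac m{32}-\log2\ge\frac m{200},$$
since $m\ge1000$. This proves Theorem 3. ∎
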